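\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Validity of Fisher Randomization Tests\\ under the Weak Null}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a randomized experiment with binary outcomes in which the sample average treatment effect is zero, although the individual effects need not be. Sudijono, Dobriban and Tchetgen Tchetgen recently proved that the Fisher randomization test keeps its level in this situation, at every sample size, under balanced complete randomization, balanced Bernoulli randomization, and matched pairs. We derive all three results, one-sided and two-sided, from one elementary inequality for random signs: conditioning a partial sum to vanish can only lighten the tails of the full sum. For complete and Bernoulli randomization, relabeling the units at random turns the weak null into the sharp null conditioned on such an event. For matched pairs, linking helped units to harmed units splits the statistic into independent symmetric terms. The original proof's injection between potential outcome tables and its sixteen-case analysis are not needed.
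\end{abstract}

\section{Introduction}

Fisher \cite{Fis35} and Neyman \cite{Ney23} gave different meanings to the statement that a treatment has no effect. Suppose that unit $i \in [n] = \{1,\dots,n\}$ has fixed outcomes $Y_i(1)$ under treatment and $Y_i(0)$ under control, and put $\tau = \frac1n \sum_i (Y_i(1) - Y_i(0))$. Fisher's sharp null says that $Y_i(1) = Y_i(0)$ for every $i$. It determines all missing outcomes, which makes the Fisher randomization test (FRT) exact. Neyman's weak null and its one-sided version,
\[
H_{0N}: \tau = 0, \qquad H_{\leq 0N}: \tau \leq 0,
\]
leave the missing outcomes undetermined. Randomization tests for these hypotheses have mostly been justified asymptotically \cite{Din17,WD21}, or by maximizing a $p$-value over the possible missing outcomes \cite{Chi15,RH15,ACL25,Zha26}.

Sudijono, Dobriban and Tchetgen Tchetgen \cite{SDT26} showed that, for binary outcomes and three standard balanced designs, the ordinary FRT is already valid under the weak null in finite samples. This covers Fisher's exact test and McNemar's test. Theirs is the only earlier proof we know of, and it treats the designs separately. For complete randomization, the hardest case, it counts the potential outcome tables compatible with the data. It compares these counts through an injection that singles out five sets of rows, lists the rows in pairs, and swaps and reverses them until a running imbalance first vanishes. For matched pairs, it classifies the sixteen possible tables of a pair and then assembles pairs into groups according to their classes.

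This note gives a shorter proof of the same three theorems. Under complete or Bernoulli randomization, we show that after a random relabeling of the units, the conditional sampling distribution is \emph{exactly} the FRT reference distribution conditioned on a partial sum being zero (Proposition~\ref{prop:relabel}). Flipping a single sign shows that this conditioning lightens the tails (Lemma~\ref{lem:main}). The same lemma handles matched pairs, where the groups now arise as the components of a graph. The proofs use nothing beyond the symmetry and unimodality of the binomial coefficients. No result of \cite{SDT26} is assumed, and the ideas we take from that paper are identified below.

\section{Main Results}

We first fix notation. A \emph{table} is a list of $n$ rows $(Y_i(1),Y_i(0)) \in \{0,1\}^2$. A unit is \emph{helped} if its row is $(1,0)$ and \emph{harmed} if its row is $(0,1)$. Helped and harmed units are called \emph{responders}, and $R$ denotes the set of responders. The assignment $A \in \{0,1\}^n$ is drawn from the design, and the observed outcomes are $Y_i = Y_i(A_i)$. For $a,y \in \{0,1\}^n$ and $B \subseteq [n]$, put
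\[
s_i(a,y) = (2a_i - 1)(2y_i - 1), \qquad T_B(a,y) = \sum_{i \in B} s_i(a,y), \qquad T = T_{[n]}.
\]
As noted in \cite{SDT26}, $T/n$ is the centered Horvitz--Thompson statistic for treatment probability $1/2$. When exactly half of the units are treated, it is the difference in means. With $A'$ an independent draw from the design, the FRT $p$-values are
\[
p_F^+ = \Prob\big(T(A',Y) \geq T(A,Y) \,\big|\, A,Y\big), \qquad
p_F^\pm = \Prob\big(|T(A',Y)| \geq |T(A,Y)| \,\big|\, A,Y\big).
\]
We say that the FRT is \emph{Neyman valid} for a design if both of the following hold:
\begin{align}
\Prob(p_F^+ \leq \alpha) &\leq \alpha \quad \text{for every table with } \tau \leq 0 \text{ and every } \alpha \in (0,1/2], \label{eq:one}\\
\Prob(p_F^\pm \leq \alpha) &\leq \alpha \quad \text{for every table with } \tau = 0 \text{ and every } \alpha \in (0,1). \label{eq:two}
\end{align}

Our starting point is that a helped unit has $Y_i = A_i$, while a harmed unit has $Y_i = 1 - A_i$. Hence, whatever the assignment,
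\begin{equation}
\label{eq:responders}
s_i(A,Y) = Y_i(1) - Y_i(0) \quad \text{for } i \in R, \qquad \text{and so} \qquad T_R(A,Y) = n\tau.
\end{equation}
The three theorems below are Theorems 2.1--2.3 of \cite{SDT26}. They are proved in Appendix~\ref{app:proofs}.

\paragraph{Completely Randomized Experiments.}
In a balanced completely randomized experiment (CRE), $n$ is even and $A$ is uniform over the vectors with $n/2$ ones. Here the FRT is Fisher's exact test \cite{DD16}.

\begin{theorem}
\label{thm:cre}
The FRT based on the difference in means is Neyman valid in every balanced CRE.
\end{theorem}

Shuffling the rows of the table does not change the rejection probability, but it makes $R$ random. We condition on both $Y$ and $R$. The only information about $A$ that remains is the equation $T_R(A,Y) = 0$ from \eqref{eq:responders}, so the theorem becomes a statement about random signs.

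The randomization likelihood of a $2 \times 2$ table goes back to Copas \cite{Cop73}; see also \cite{DM19}. Like \cite{SDT26}, we obtain a tail comparison from a monotone likelihood ratio. Indeed, for a fixed number of observed ones, their count of compatible tables is proportional to the function $q$ in the proof of Lemma~\ref{lem:main}. The simplification comes from recognizing this function as the probability that a sum of signs is zero. Its monotonicity then reduces to comparing two binomial probabilities.

\paragraph{Bernoulli Randomized Experiments.}
In a balanced Bernoulli randomized experiment (BRE), $A$ is uniform over $\{0,1\}^n$.

\begin{theorem}
\label{thm:bre}
The FRT based on the centered Horvitz--Thompson statistic is Neyman valid in every balanced BRE.
\end{theorem}

The original proof of this case is already short. Here it needs no separate argument, since it is proved together with Theorem~\ref{thm:cre}.

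\paragraph{Matched Pairs Experiments.}
In a matched pairs experiment, the units form $n/2$ fixed pairs, and independent fair coins choose the treated member of each pair. Here the FRT is the exact version of McNemar's test \cite{McN47}.

\begin{theorem}
\label{thm:mp}
The FRT based on the difference in means is Neyman valid in every matched pairs experiment.
\end{theorem}

We keep the plan of \cite{SDT26}, which is to divide the pairs into independent groups with symmetric contributions and then compare two random walks. What changes is the construction of the groups. We link each helped unit to a harmed unit, a device that \cite{SDT26} uses for unbalanced designs. The links and the pairs then form paths and cycles, and only the endpoints of the paths contribute to the statistic.

\section{Discussion}

The proof shows where the hypotheses enter. Binary outcomes allow the table to be recovered from the data and the set of responders. Balance in a CRE makes the sum of the signs over the observed ones equal to their sum over the observed zeros, so both sums are nonnegative when the statistic is. The argument also covers an odd number of units, provided that a fair coin decides which arm is larger by one (Remark~\ref{rem:odd}). It does not cover general unbalanced designs. For these, \cite[Theorem 2.4]{SDT26} gives a separate bound of $2\alpha$ by a tournament argument, which we do not revisit.

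\begin{thebibliography}{CDLM23}

\bibitem[ACL25]{ACL25} P.~M. Aronow, H.~Chang, and P.~Lopatto. Fast computation of exact confidence intervals for randomized experiments with binary outcomes. \emph{Journal of Econometrics}, 251:106056, 2025.

\bibitem[CDLM23]{CDLM23} D.~Caughey, A.~Dafoe, X.~Li, and L.~Miratrix. Randomisation inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects. \emph{Journal of the Royal Statistical Society, Series B}, 85(5):1471--1491, 2023.

\bibitem[Chi15]{Chi15} Y.~Chiba. Exact tests for the weak causal null hypothesis on a binary outcome in randomized trials. \emph{Journal of Biometrics \& Biostatistics}, 6(3), 2015.

\bibitem[Cop73]{Cop73} J.~B. Copas. Randomization models for the matched and unmatched $2\times2$ tables. \emph{Biometrika}, 60(3):467--476, 1973.

\bibitem[DD16]{DD16} P.~Ding and T.~Dasgupta. A potential tale of two-by-two tables from completely randomized experiments. \emph{Journal of the American Statistical Association}, 111(513):157--168, 2016.

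\bibitem[Din17]{Din17} P.~Ding. A paradox from randomization-based causal inference. \emph{Statistical Science}, 32(3):331--345, 2017.

\bibitem[DM19]{DM19} P.~Ding and L.~W. Miratrix. Model-free causal inference of binary experimental data. \emph{Scandinavian Journal of Statistics}, 46(1):200--214, 2019.

\bibitem[Fis35]{Fis35} R.~A. Fisher. \emph{The Design of Experiments}. Oliver and Boyd, 1935.

\bibitem[Kam26]{Kam26} G.~Kamath. Tight bounds for equivalence testing with non-adaptive conditional samples. arXiv:2610.11145, 2026.

\bibitem[Kha67]{Kha67} C.~G. Khatri. On certain inequalities for normal distributions and their applications to simultaneous confidence bounds. \emph{Annals of Mathematical Statistics}, 38(6):1853--1867, 1967.

\bibitem[McN47]{McN47} Q.~McNemar. Note on the sampling error of the difference between correlated proportions or percentages. \emph{Psychometrika}, 12(2):153--157, 1947.

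\bibitem[Ney23]{Ney23} J.~Neyman. On the application of probability theory to agricultural experiments. Essay on principles. \emph{Annals of Agricultural Sciences}, 1--51, 1923.

\bibitem[RH15]{RH15} J.~Rigdon and M.~G. Hudgens. Randomization inference for treatment effects on a binary outcome. \emph{Statistics in Medicine}, 34(6):924--935, 2015.

\bibitem[SDT26]{SDT26} T.~Sudijono, E.~Dobriban, and E.~Tchetgen Tchetgen. On the validity of Fisher randomization tests under the weak null. arXiv:2611.24821, 2026.

\bibitem[Sid67]{Sid67} Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{Journal of the American Statistical Association}, 62(318):626--633, 1967.

\bibitem[WD21]{WD21} J.~Wu and P.~Ding. Randomization tests for weak null hypotheses in randomized experiments. \emph{Journal of the American Statistical Association}, 116(536):1898--1913, 2021.

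\bibitem[Zha26]{Zha26} P.~Zhang. Fast algorithms for exact confidence intervals in randomized experiments with binary outcomes. arXiv:2602.20498, 2026.

\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

Write $S_r$ for a sum of $r$ independent uniform signs. All three designs are \emph{symmetric}, meaning that they are unchanged by exchanging treatment and control. Thus $Z = T(A',y)$ is symmetric about zero for every $y$. If $t \leq 0$ is in the support of $Z$, then $2\Prob(Z \geq t) = 1 + \Prob(t \leq Z \leq -t) > 1$. Therefore
\begin{equation}
\label{eq:positive}
\Prob(Z = t) > 0 \ \text{ and } \ \Prob(Z \geq t) \leq 1/2 \quad \Longrightarrow \quad t > 0.
\end{equation}

We first reduce to the one-sided test at $\tau = 0$. The monotonicity step follows \cite[Proposition~A.1]{SDT26}; see also \cite{CDLM23}.

\begin{proposition}
\label{prop:reduce}
For a symmetric design, the FRT is Neyman valid as soon as \eqref{eq:one} holds for all tables with $\tau = 0$.
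\end{proposition}

\begin{proof}
If $\tau < 0$, raise $Y_i(1)$ from $0$ to $1$ for $n|\tau|$ of the harmed units. The new table has $\tau = 0$. For fixed $A$, the value $p_F^+$ is the probability that $\sum_i (A_i' - A_i)(2Y_i - 1) \geq 0$. The change raises $Y_i$ only at units with $A_i = 1$, where $A_i' - A_i \leq 0$. So it can only lower $p_F^+$, and \eqref{eq:one} follows for the original table.

Now let $\tau = 0$. Replacing every potential outcome by its complement preserves $\tau = 0$ and negates $T$. Let $p_F^-$ be the one-sided $p$-value for this complemented table. By symmetry, $p_F^\pm$ equals $2p_F^+$, $2p_F^-$ or $1$ according as $T(A,Y)$ is positive, negative or zero. For $\alpha < 1$ this gives
\[
\Prob(p_F^\pm \leq \alpha) \leq \Prob(p_F^+ \leq \alpha/2) + \Prob(p_F^- \leq \alpha/2) \leq \alpha. \qedhere
\]
\end{proof}

The next lemma serves all three designs. It resembles the Khatri--\v{S}id\'ak inequality for Gaussian vectors \cite{Kha67,Sid67}. Its proof uses the standard device of extracting independent signs from a random matching; see \cite[Appendix C]{Kam26} for a recent instance, and compare the treatment of balanced designs in \cite{ACL25}. For a sign vector $s$, we again write $T_B = \sum_{i \in B} s_i$ and $T = T_{[n]}$.

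\begin{lemma}[Conditioning on a zero partial sum]
\label{lem:main}
Let $s$ be uniformly distributed on either
\begin{enumerate}
\item[(i)] $\{-1,1\}^n$, or
\item[(ii)] $\{s \in \{-1,1\}^n : T_I = T_J\}$, where $n$ is even, $I \subseteq [n]$ is fixed, and $J = [n] \setminus I$.
\end{enumerate}
Then for every $B \subseteq [n]$ with $\Prob(T_B = 0) > 0$ and every $t > 0$,
\[
\Prob(T \geq t \mid T_B = 0) \leq \Prob(T \geq t).
\]
\end{lemma}

\begin{proof}
For $u$ in the support of $T$, let $q(u) = \Prob(T_B = 0 \mid T = u)$. Since $s$ and $-s$ have the same law, $T$ is symmetric and $q$ is even. It suffices to show that $q$ is nonincreasing for $u \geq 0$. Indeed, the mean of $q(T)$ on $\{|T| \geq t\}$ is then at most its overall mean, so
\[
\Prob(T \geq t,\, T_B = 0) = \tfrac12 \E\big[q(T);\, |T| \geq t\big] \leq \tfrac12 \Prob(|T| \geq t)\, \E\, q(T) = \Prob(T \geq t)\, \Prob(T_B = 0).
\]

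The \emph{blocks} are $[n]$ in case (i), and $I,J$ in case (ii). Given $T = u$, the vector $s$ is uniform subject to prescribed block sums, namely $u$ in case (i) and $u/2, u/2$ in case (ii). Each block sum has a fixed parity, so we can pass from $u \geq 0$ to any larger value by raising one block sum by $2$ at a time. We show that, when all block sums are nonnegative, such a step cannot increase the probability that $T_B = 0$.

Draw $s$ uniformly with the old block sums. Choose $i$ uniformly among the minus signs of the block to be raised. Flipping $s_i$ gives a uniform vector with the new block sums, because its law is invariant under permutations within blocks.

Before flipping, match every minus sign other than $s_i$ to a distinct plus sign in its own block, uniformly at random. This is possible because the block sums are nonnegative. All triples consisting of $s$, $i$ and the matching are equally likely. Condition on $i$ and on the matching, viewed as a set of unordered couples. Then the couples are independently $(+,-)$ or $(-,+)$ with equal probability, and every unmatched sign other than $s_i$ is $+1$. Consequently
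\[
T_{B \setminus \{i\}} \ \text{ has the law of } \ j + S_r,
\]
where $j \geq 0$ counts the unmatched elements of $B \setminus \{i\}$ and $r$ counts the couples with exactly one element in $B$.

If $i \notin B$, the flip does not change $T_B$. If $i \in B$, it changes the conditional probability of $T_B = 0$ from $\Prob(S_r = 1 - j)$ to $\Prob(S_r = -1 - j)$. These two arguments have the same parity, and $|1 - j| \leq 1 + j$. By the symmetry and unimodality of the binomial coefficients, the second probability is at most the first.
\end{proof}

\subsection{Proofs for Completely Randomized and Bernoulli Randomized Experiments}

In both designs, $A$ is uniform on a set $\Omega \subseteq \{0,1\}^n$ that is invariant under permutations of the units.

\begin{proposition}
\label{prop:relabel}
Take a table with $\tau = 0$ and permute its rows uniformly at random, independently of $A$. Let $Y$ and $R$ be the observed outcomes and the responders of the permuted table. Given $(Y,R) = (y,B)$, the assignment $A$ has the law of $A'$ conditioned on $T_B(A',y) = 0$.
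\end{proposition}

\begin{proof}
Suppose the table has $n_{11}$ rows $(1,1)$ and $n_{00}$ rows $(0,0)$. The permuted table is uniform on the set $\mathcal{T}$ of all tables with these two counts and with $\tau = 0$.

An assignment $a \in \Omega$ and an arbitrary table determine the observed outcomes $y$ and the responders $B$. Every triple $(a,y,B)$ with $a \in \Omega$, $y \in \{0,1\}^n$ and $B \subseteq [n]$ arises exactly once, since the unobserved outcome of unit $i$ must be $1 - y_i$ for $i \in B$ and $y_i$ otherwise. By \eqref{eq:responders}, the table belongs to $\mathcal{T}$ if and only if
\[
y \text{ has } n_{11} \text{ ones and } n_{00} \text{ zeros outside } B, \qquad \text{and} \qquad T_B(a,y) = 0.
\]
So $(A,Y,R)$ is uniform on the triples satisfying these two conditions. Only the second condition involves $a$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:cre} and~\ref{thm:bre}]
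By Proposition~\ref{prop:reduce}, we need only consider $p_F^+$ with $\tau = 0$ and $\alpha \leq 1/2$. The design and the statistic are invariant under relabeling of the units, so permuting the rows of the table does not change the rejection probability. Permute them at random and condition on $(Y,R) = (y,B)$.

Let $t$ be the smallest point in the support of $T(A',y)$ with $\Prob(T(A',y) \geq t) \leq \alpha$. If there is no such point, the test does not reject. Otherwise it rejects exactly when $T(A,y) \geq t$, and $t > 0$ by \eqref{eq:positive}.

The map $a \mapsto s(a,y)$ is a bijection from $\{0,1\}^n$ to $\{-1,1\}^n$. With $I = \{i : y_i = 1\}$ and $J = \{i : y_i = 0\}$, it satisfies $T_I - T_J = \sum_i (2a_i - 1)$. Hence $s(A',y)$ has law (i) of Lemma~\ref{lem:main} in a BRE, and law (ii) in a CRE. Proposition~\ref{prop:relabel} and Lemma~\ref{lem:main} give
\[
\Prob(p_F^+ \leq \alpha \mid Y = y,\, R = B) = \Prob\big(T(A',y) \geq t \,\big|\, T_B(A',y) = 0\big) \leq \Prob\big(T(A',y) \geq t\big) \leq \alpha.
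\]
Averaging over $(y,B)$ completes the proof.
\end{proof}

\begin{remark}
\label{rem:odd}
Let $n$ be odd, and let $A$ be uniform over the vectors with $(n-1)/2$ or $(n+1)/2$ ones. The signs are now uniform subject to $|T_I - T_J| = 1$. Given $T = u > 0$, the block sums are $(u-1)/2$ and $(u+1)/2$, in the order determined by the parity of $|I|$. Both are nonnegative, and passing to $u + 2$ raises the smaller one by $2$. The proofs above therefore apply, and the FRT based on $T$ is Neyman valid for this design too.
\end{remark}

\subsection{Proofs for Matched Pairs Experiments}

Let $F_k(t) = \Prob(S_k \geq t)$. Case (i) of Lemma~\ref{lem:main}, with $x$ signs and $|B| = x - k$, gives
\begin{equation}
\label{eq:walk}
F_k(t) \leq F_x(t) \qquad \text{for } t > 0,\quad 0 \leq k \leq x, \quad k \equiv x \pmod 2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:mp}]
Again we need only consider $p_F^+$ with $\tau = 0$ and $\alpha \leq 1/2$. The table is now fixed, and all sums of signs are evaluated at $(A,Y)$. Let $X$ be the number of discordant pairs, that is, pairs whose two observed outcomes differ. A discordant pair contributes $\pm 2$ to $T$, and any other pair contributes $0$. Rerandomizing with $Y$ held fixed gives the discordant pairs independent uniform signs, so $p_F^+ = F_X(T/2)$.

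Since $\tau = 0$, we can fix a bijection between the helped and the harmed units. Form a multigraph on the units with one edge for each pair of the design and one edge, called a link, for each couple of the bijection. Responders have degree two and all other units have degree one. So every component $C$ is a cycle with no nonresponders, or a path whose two endpoints are its only nonresponders.

By \eqref{eq:responders}, the two signs on each link cancel. Hence $T_C$ is the sum of the signs of zero or two nonresponders. It lies in $\{-2,0,2\}$, and reversing all the coins in $C$ negates it. Different components use different coins, so the variables $T_C$ are independent and symmetric. Given the number $K$ of components with $T_C \neq 0$, it follows that $T/2$ has the law of $S_K$.

Each of these $K$ components contains a discordant pair, so $K \leq X$. Also $K \equiv T/2 \equiv X \pmod 2$. If $p_F^+ \leq \alpha$, then $T > 0$ by \eqref{eq:positive}, and \eqref{eq:walk} gives $F_K(T/2) \leq F_X(T/2) \leq \alpha$. Since $F_K$ is the exact upper tail function of $T/2$ given $K$,
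\[
\Prob(p_F^+ \leq \alpha) \leq \Prob\big(F_K(T/2) \leq \alpha\big) \leq \alpha. \qedhere
\]
\end{proof}

\end{document}
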